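# THE NUMBER OF MEASUREMENTS FOR ONE THRESHOLDING STEP WITH AN ARBITRARY SENSING DICTIONARY

Claude

*Autonomous unpublished manuscript*

**Abstract**—With a sensing dictionary, the first step of thresholded Landweber iteration (TLI) can identify the atoms of a 0–1 signal. We determine, up to constant factors, how many noiseless measurements this takes for a random support when both dictionaries are designed freely. Let $K\le N^{1-\gamma}$ of the $N$ atoms be active, and allow $m$ of them to be missed. Fix $\gamma>0$ and the failure probability, and assume that this probability and $m/K$ are below a small absolute constant. Then the minimal number of measurements has order $\min\{K\ln N,\ K^2/(m+1)\}$. The lower bound assumes no normalization, stability or margin, and it holds for every i.i.d. law of the nonzero coefficients. For 0–1 signals we also show that two steps, with different sensing dictionaries, identify the whole support from $O(K\sqrt{\ln N})$ measurements.

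## 1. INTRODUCTION

Thresholded Landweber iteration (TLI) is among the simplest methods for sparse reconstruction [1]. Schnass and Vandergheynst proposed correlating the data with a separate sensing dictionary [2]. Huang, Wan, Gui and Yang brought this idea to TLI [3]. Under a condition on the cross cumulative coherence, they proved that the first step already identifies the atoms of a 0–1 signal. This raises the question of how much the best choice of the two dictionaries can achieve.

If all supports must be handled at once, such guarantees need about $K^2$ measurements, up to logarithms, for $K$ active atoms in a large dictionary. See [4] for the underlying rank bound and [5] for general linear decoders. Typical signals are much easier [6]: a random dictionary with $O(K\ln N)$ rows suffices without any sensing dictionary [7, 8].

The usual converses do not show that this last number is necessary. They assume measurement noise [8, 9], or require the decoder to be stable under perturbation of the signal [10]. Without such assumptions there is no information-theoretic obstruction, since the single number $\sum_j 2^jx_j$ determines a 0–1 vector. A lower bound must therefore use the form of the decoder. It must also allow dictionaries with enormous entries, tiny decision margins and strongly correlated errors. We know of no earlier bound of order $K\ln(N/K)$ in this setting.

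In this paper, we prove such a bound and find where it stops being true. Let $K\le N^{1-\gamma}$, and let the failure probability and $m/K$ be at most a small absolute constant. We show that missing at most $m$ atoms of a random support requires

$$M\ge\min\left\{\tfrac12K\ln(N/K),\ c_\gamma\frac{K^2}{m+1}\right\}$$

measurements. For 0–1 signals and fixed failure probability, both terms are attained up to constant factors. Thus, for exact identification in one step, a sensing dictionary gains at most a constant factor over the best classical design. If a fixed fraction of the atoms may be missed, a suitable pair needs only $O(K)$ measurements, however large $N$ is.

The proof superposes many signals with geometrically decreasing weights and decodes them one after another. This device comes from Do Ba, Indyk, Price and Woodruff [10], who assume a stable decoder. The new step is to derive the required tolerance from success on noiseless signals alone. For this we combine an influence estimate with an inequality of Feige [11].

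Section 2 formulates the problem, and Section 3 proves the lower bound. Matching constructions are given in Section 4. Section 5 treats two iterations, and Section 6 concludes.

## 2. THE FIRST STEP OF THRESHOLDED LANDWEBER ITERATION

Let $\Phi=[\phi_1,\ldots,\phi_N]$ and $\Psi=[\psi_1,\ldots,\psi_N]$ be arbitrary real $M\times N$ matrices, with $M\ge1$ and $1\le K<N$. Given $y=\Phi x$, the iteration of [3] is

$$x^{(n+1)}=H_K\left(x^{(n)}+\Psi^T\left(y-\Phi x^{(n)}\right)\right),\qquad x^{(0)}=0. \tag{1}$$

Here $H_K$ keeps the $K$ entries of largest magnitude. We break ties in favor of the smaller index.

A *random signal* has a uniformly random support $S$ of size $K$. Its coefficients on $S$ are i.i.d. and independent of $S$. It is a *random 0–1 signal* if they all equal 1.

For $z\in\mathbb R^M$ and an integer $L$, define

$$r_i(z)=\left|\{l:\ |\psi_l^Tz|\ge|\psi_i^Tz|\}\right|,\qquad \mathcal L_L(z)=\{i:\ r_i(z)\le L\}. \tag{2}$$

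Considering the member of $\mathcal L_L(z)$ with the smallest magnitude shows that $|\mathcal L_L(z)|\le L$. An atom $i\in S$ is *missed* if $i\notin\mathcal L_K(y)$.

For 0–1 signals, it makes no difference to our results if "missed" instead means $i\notin\operatorname{supp}x^{(1)}$. Indeed, $\mathcal L_K(y)\subseteq\operatorname{supp}x^{(1)}$. Conversely, there are finitely many signals, so multiplying $\psi_i$ by $1+\tau(N-i)$ with small $\tau>0$ resolves all nonzero ties as $H_K$ does.

## 3. A LOWER BOUND FOR EVERY SENSING DICTIONARY

Put $\delta_0=10^{-10}$. We have not optimized this constant. The following theorem allows the decoder to keep $L\ge K$ candidates.

**Theorem 1:** For every $0<\gamma<1$ there is $c_\gamma>0$ with the following property. Let $K\le L\le N^{1-\gamma}$ and $0\le m\le\delta_0K$ be integers. Assume that a random signal, with any coefficient law, satisfies

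$$\mathbb P\left(|S\setminus\mathcal L_L(y)|>m\right)\le\delta_0. \tag{3}$$

Then

$$M\ge\min\left\{\tfrac12K\ln(N/L),\ c_\gamma\frac{K^2}{m+1}\right\}. \tag{4}$$

We need two lemmas. The first rests on Feige's inequality [11]: if $X_1,\ldots,X_n$ are independent and nonnegative with means at most 1, then

$$\mathbb P\left(\sum_uX_u<1+\sum_u\mathbb EX_u\right)\ge\frac1{13}. \tag{5}$$

**Lemma 1:** Let $\sigma(1),\ldots,\sigma(k)$ be independent and finitely valued, and let $Z=a+\sum_sf_s(\sigma(s))$. Assume that $\mathbb P(Z\le0\mid\sigma(s)=c)<1/13$ whenever $\mathbb P(\sigma(s)=c)>0$. Then $\mathbb EZ>0$.

**Proof:** By changing $a$, we may assume that each $f_s(\sigma(s))$ has minimum value 0. Let $\mu_s$ be its mean. Choose $s$ with the largest $\mu_s$, and a possible value $c$ with $f_s(c)=0$. If $\mu_s=0$, then $Z$ is constant and hence positive. Otherwise, apply (5) to $f_u(\sigma(u))/\mu_s$ for $u\ne s$. This gives $\mathbb P(Z<\mathbb EZ\mid\sigma(s)=c)\ge1/13$, which excludes $\mathbb EZ\le0$. ∎

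For the second lemma, consider a random array $(\omega_{c,s})$ with rows $c$ in a finite set $O$ and columns $s=1,\ldots,k$, together with further random data $\omega'$. Assume that permuting the entries of any one column preserves the joint law.

A *selection* $\sigma\in O^k$ picks one entry from each column. Let $Q$ be a property of $\omega'$ and the selected entries. Its probability $\mathbb P(Q)$ is the same for every fixed $\sigma$.

Now fix the array and $\omega'$, and draw the $\sigma(s)$ independently from a probability vector $w$ on $O$. Let $p$ be the resulting probability of $Q$. Let $p_{c,s}$ be this probability when $\sigma(s)$ is forced to equal $c$, which makes sense even if $w_c=0$.

**Lemma 2:** If $\max_cw_c\le1/2$, then $\mathbb Ep=\mathbb P(Q)$ and

$$\mathbb E\sum_{s=1}^k(p_{c,s}-p)^2\le4\,\mathbb P(Q)\qquad\text{for every }c\in O. \tag{6}$$

**Proof:** The first claim follows by averaging. For a fixed array, the functions $\sigma\mapsto p_{\sigma(s),s}-p$ are the projections of $1_Q$ onto mutually orthogonal subspaces. Bessel's inequality gives

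$$\frac12\sum_s\sum_{c,c'}w_cw_{c'}(p_{c,s}-p_{c',s})^2=\sum_s\sum_cw_c(p_{c,s}-p)^2\le p. \tag{7}$$

By the symmetry within column $s$, the number $\nu_s=\mathbb E(p_{c,s}-p_{c',s})^2$ is the same for all $c\ne c'$. Since $\sum_cw_c^2\le1/2$, taking expectations in (7) yields $\sum_s\nu_s\le4\,\mathbb P(Q)$. Finally, $p=\sum_{c'}w_{c'}p_{c',s}$, so convexity gives $\mathbb E(p_{c,s}-p)^2\le\nu_s$. ∎

Put $\eta=1/100$. Call the cell $(c,s)$ *critical* for $Q$ if $|p_{c,s}-p|>\eta$. Call $Q$ *tame* if $p\le\eta$ and no cell is critical. By Lemma 2 and Markov's inequality,

$$\mathbb E\left[\text{number of critical cells in a given row}\right]\le4\cdot10^4\,\mathbb P(Q), \tag{8}$$

$$\mathbb P(Q\text{ is not tame})\le5\cdot10^4\,|O|\,\mathbb P(Q). \tag{9}$$

**Proof of Theorem 1:** Suppose that (4) fails. We will give a random sequence of indices a description that is too short.

*Step 1: Parameters and the random array.* Put $\lambda=\ln(N/L)\ge\gamma\ln N$ and $\beta=\gamma/1000$. Choose $A=A(\gamma)\ge1/\beta$ such that

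$$\frac{\ln(2eA)}{A}\le\frac{\beta^2}4,\qquad e^{-\beta^2A/4}\le0.1. \tag{10}$$

Set $k=\lfloor K/2\rfloor$, $B=\lceil AM/k\rceil$ and $T=Bk$. Then $T\ge AM$, and so $M\le\beta T$.

Since $1\le M<c_\gamma K^2$, taking $c_\gamma$ small makes $K$ and $N$ as large as we wish in terms of $\gamma$. Moreover,

$$B\le1+3A\min\{\ln N,\ c_\gamma K/(m+1)\}.$$

We can therefore choose $c_\gamma$ so that

$$K\ge10,\quad \frac{Bm}K\le2\delta_0,\quad B\le\beta k,\quad \frac{BL}N\le\delta_0,\quad \ln(8\cdot10^8B)\le0.09\lambda. \tag{11}$$

Put $L'=10^8BL$, so that $L'\le N$.

Form an array with rows $-1,0,1,\ldots,2B$ and $k$ columns. Fill it with distinct, uniformly random indices $j_{c,s}$ and independent coefficients $a_{c,s}$ from the given law. Write

$$v_{c,s}=a_{c,s}\phi_{j_{c,s}},\qquad d_{c,s}=v_{c,s}-v_{0,s}.$$

If $K$ is odd, draw one further distinct index and a coefficient, and call the resulting vector $v_*$. Otherwise put $v_*=0$. By (11), at most $N/2$ indices are used.

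The $T$ indices in rows $1,\ldots,B$ form the *message*. Rows $B+1,\ldots,2B$ are the *reference* rows. The decoder is given the data $\mathcal D$, consisting of all coefficients and all indices outside the message. Given $\mathcal D$, the message is uniform on at least $(N/2)^T$ sequences.

*Step 2: Most positions are good.* Fix a stage $b\in\{1,\ldots,B\}$. Take $O=\{0,b+1,\ldots,2B\}$ and

$$w_0=2^{b-B-1},\qquad w_c=2^{b-c}\ \ (b<c\le B+1),\qquad w_c=0\ \ (c>B+1). \tag{12}$$

These weights sum to 1, none exceeds $1/2$, and $|O|\le2B$. For $\sigma\in O^k$, put

$$y_\sigma=v_*+\sum_sv_{b,s}+\sum_sv_{\sigma(s),s},\qquad y_-=v_*+\sum_sv_{b,s}+\sum_sv_{-1,s}. \tag{13}$$

Each of these is the observation of a random signal. For a position $(b,t)$ with index $i=j_{b,t}$, and for $1\le l\le N$, define the following properties.

- $F$: more than $m$ active atoms of $y_\sigma$ lie outside $\mathcal L_L(y_\sigma)$.
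- $Q_t$: either $F$ fails and $r_i(y_\sigma)>L$, or $r_i(y_\sigma-y_-)\le2L$.
- $Q_{t,l}$: both $r_i(y_\sigma)\le L$ and $|\psi_l^Ty_\sigma|\ge|\psi_i^Ty_\sigma|$.

Lemma 2 applies to each of them, and

$$\mathbb P(F)\le\delta_0,\qquad \mathbb P(Q_t)\le\frac mK+\frac{4L}N,\qquad \sum_l\mathbb P(Q_{t,l})\le L. \tag{14}$$

The first bound is (3), and the third follows from (2). For the second, $i$ is a uniformly random active atom of $y_\sigma$, which accounts for $m/K$. Also, given the $2k$ cells that determine $y_\sigma-y_-$, the index $i$ is uniform on at least $N/2$ values. This accounts for $4L/N$.

Call stage $b$ *usable* if, for the property $F$, we have $p\le\eta$, no cell in row 0 is critical, and

$$\sum_{(c,s)\text{ critical}}w_c\le\eta/2.$$

By (8) and Markov's inequality, the stage is unusable with probability at most $(100+4\cdot10^4+8\cdot10^6)\delta_0\le10^{-3}$.

Call the position $(b,t)$ *good* if all of the following hold:

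- stage $b$ is usable;
- $r_i(y_-)\le L$;
- $Q_t$ is tame;
- $Q_{t,l}$ is tame for all but at most $L'$ values of $l$.

By (9), (11), (14) and Markov's inequality, a position fails to be good with probability at most

$$10^{-3}+2\delta_0+10^5B\left(\frac mK+\frac{4L}N\right)+\frac{10^5BL}{L'}\le0.003.$$

Hence, with probability at least $0.97$, at least $0.9T$ positions are good.

*Step 3: Good positions can be read from a superposition.* Fix the array. Let $J$ be the set of cells that are critical for $F$ at some stage. Let $g_{c,s}\ge0$ be any numbers that are supported on the reference cells outside $J$ and satisfy

$$\sum g_{c,s}\le2^{-B}/200. \tag{15}$$

Define

$$z_b=v_*+\sum_s(v_{b,s}+v_{0,s})+{\sum}'\,(w_c+2^bg_{c,s})\,d_{c,s}. \tag{16}$$

The primed sum runs over the cells with $c>b$ that are not critical for $F$ at stage $b$. We claim that

$$j_{b,t}\in\mathcal L_{L'}(z_b)\qquad\text{for every good position }(b,t). \tag{17}$$

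To prove this, modify the weights (12) separately in each column. First transfer the weight $2^bg_{c,s}$ from cell $(0,s)$ to cell $(c,s)$. By (15), the total transferred is at most $\min\{w_0,\eta/2\}$. Then transfer the weight of each cell that is critical for $F$ at stage $b$ to row 0.

Let $\mathbb P'$ and $\mathbb E'$ refer to the resulting product distribution of $\sigma$. Then $z_b=\mathbb E'y_\sigma$. Because the stage is usable, the total variation distances between the old and new column distributions sum to at most $\eta$. Also, no cell with positive new weight is critical for $F$.

Let $i=j_{b,t}$, and take any $l$ for which $Q_{t,l}$ is tame. Force one coordinate of $\sigma$ to a value with positive new weight. Under the old weights, each of $F$, $Q_t$ and $Q_{t,l}$ then has probability at most $2\eta$. Therefore

$$\mathbb P'\left(F\cup Q_t\cup Q_{t,l}\mid\sigma(s)=c\right)\le7\eta<\frac1{13}. \tag{18}$$

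Outside this union, $r_i(y_\sigma)\le L$ and $r_i(y_\sigma-y_-)>2L$. We also have $r_i(y_-)\le L$. Since $L<N$, both $\psi_i^Ty_\sigma$ and $\psi_i^Ty_-$ are nonzero.

These two numbers have the same sign. Otherwise

$$|\psi_i^T(y_\sigma-y_-)|=|\psi_i^Ty_\sigma|+|\psi_i^Ty_-|,$$

and the triangle inequality would give $r_i(y_\sigma-y_-)\le r_i(y_\sigma)+r_i(y_-)\le2L$.

Let $\varepsilon$ be the sign of $\psi_i^Ty_-$, which does not depend on $\sigma$. Outside the union in (18), $Q_{t,l}$ fails, so both variables

$$Z_\pm=(\varepsilon\psi_i\pm\psi_l)^Ty_\sigma$$

are positive. Lemma 1 gives $\mathbb E'Z_\pm>0$, and thus $|\psi_l^Tz_b|<|\psi_i^Tz_b|$. This holds for all but at most $L'$ values of $l$, which proves (17).

*Step 4: A basis for rounding.* By (8), the expected number of pairs (stage, cell critical for $F$ at that stage) is at most $8\cdot10^4\delta_0B^2$. Since $B^2\le\beta T$, there are at most $\beta T$ such pairs with probability at least $0.99$. In that case $|J|\le\beta T$.

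Consider the vectors $d_{c,s}$ in the reference cells outside $J$. From them choose, by a fixed rule, a basis of their span that has maximal volume. It has at most $M$ elements. Let $\mathcal P$ be the set of combinations of this basis with coefficients in $[-1,1]$, where $\mathcal P=\{0\}$ if the basis is empty. By Cramer's rule, $\mathcal P$ contains all the vectors under consideration.

Call a message cell *outlying* if its vector $d_{b,s}$ is not in $\mathcal P$. We bound the number of such cells by the symmetrization argument of Vapnik and Chervonenkis [12].

Swap the contents of cells $(b,s)$ and $(B+b,s)$ independently with probability $1/2$. This preserves the law of the array and the collection of the $2T$ vectors involved. Those vectors generate at most $(2eT/M)^M$ parallelepipeds of the above kind.

For each parallelepiped, take the number of message vectors outside it minus the number of reference vectors outside it. This is a sum of $T$ independent symmetric terms in $[-1,1]$. By Hoeffding's inequality and (10), the probability that it exceeds $\beta T$ for some parallelepiped is at most

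$$(2eT/M)^Me^{-\beta^2T/2}\le e^{-\beta^2T/4}\le0.1.$$

Consequently, with probability greater than $1/2$, there are simultaneously at least $0.9T$ good positions, at most $\beta T$ critical pairs, and at most $2\beta T$ outlying cells.

*Step 5: Encoding and decoding.* On this event, describe the message by four items.

1. List the critical pairs, together with the indices in their cells. There are at most $N^{3\beta T}$ possibilities.
2. List the outlying cells and their indices. There are at most $N^{4\beta T}$ possibilities.
3. Sum $2^{-b}d_{b,s}$ over the message cells that are not outlying, and express the sum in the basis of Step 4. Round each coordinate upward to a multiple of $h=2^{-B}/(200M)$. Before rounding, the coordinates lie in $[-k,k]$. There are at most $(2k/h+2)^M\le2^{BM}N^{3\beta T}$ possibilities.
4. Mark the good positions. For a good position $(b,t)$, give the place of its index in $\mathcal L_{L'}(z_b)$. For any other position, give the index itself. There are at most $2^TN^T(L'/N)^{0.9T}$ possibilities.

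In item 4, $z_b$ is formed with $g$ equal to the rounding errors of item 3. These errors are nonnegative, are supported on the basis cells, and satisfy (15). Hence (17) applies.

The description and $\mathcal D$ determine the message. Item 1 gives $J$, and hence the basis. Items 2 and 3 then give

$$\hat\xi=\sum_{c=1}^B2^{-c}\sum_sd_{c,s}+\sum g_{c,s}d_{c,s}.$$

Suppose that rows $1,\ldots,b-1$ have been recovered. The decoder computes

$$2^b\left(\hat\xi-\sum_{c=1}^{b-1}2^{-c}\sum_sd_{c,s}\right)+2^{b-B-1}\sum_sd_{B+1,s}+2\sum_sv_{0,s}+v_*.$$

It then subtracts $w_cd_{c,s}$ for every cell that is critical for $F$ at stage $b$. These vectors are known from item 1 and $\mathcal D$, and $g$ vanishes on their cells. The result is exactly $z_b$, so item 4 gives row $b$.

For some value of $\mathcal D$, at least half of the messages have such a description. Since $N^{10\beta T}\le e^{0.01\lambda T}$ and $L'/N=10^8Be^{-\lambda}$, counting gives

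$$\tfrac12(N/2)^T\le2^{BM}\,e^{0.01\lambda T}\,2^TN^T\left(10^8Be^{-\lambda}\right)^{0.9T}.$$

Take logarithms, divide by $T=Bk$, and use (11):

$$\frac Mk\ln2\ \ge\ 0.89\lambda-\ln(8\cdot10^8B)\ \ge\ 0.8\lambda.$$

As $k\ge0.45K$, it follows that $M>K\lambda/2$. This contradicts the failure of (4). ∎

For 0–1 signals, Theorem 1 also covers rules that declare $i$ active when $\psi_i^Ty>\tau_i$, with arbitrary thresholds $\tau_i$. Append an entry 1 to each $\phi_j$ and an entry $(C-\tau_i)/K$ to each $\psi_i$. For large $C$, the new scores $C+\psi_i^Ty-\tau_i$ are all positive. Whenever at most $L$ atoms are declared active, all of them belong to the new list $\mathcal L_L$. So if, with probability at least $1-\delta_0$, the rule declares at most $L$ atoms and misses at most $m$, then (4) holds with $M+1$ in place of $M$.

## 4. CONSTRUCTIONS THAT ATTAIN THE BOUND

Part (a) of the next theorem is known up to its constant [7, 8], and we include it for completeness. Parts (b) and (c) use hashing. Detecting an isolated item from three moments of its class is a device from data streams [13]. In (c), a sensing dictionary makes this test linear.

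**Theorem 2:** Let $0<\delta<1$, and let $m\ge0$ be an integer. In each case below there is a pair $(\Phi,\Psi)$, with $\|\phi_i\|_2=\psi_i^T\phi_i=1$, whose guarantee holds for a random 0–1 signal with probability at least $1-\delta$.

(a) $M=\lceil8K\ln(2N/\delta)\rceil$, $\Psi=\Phi$, and no atom is missed.

(b) $M=2\lceil K^2/\delta\rceil$, $\Psi=\Phi$, and no atom is missed.

(c) $M=3\lceil K^2/(\delta(m+1))\rceil+1$, and at most $m$ atoms are missed.

**Proof:** (a) Let $R$ be an $n\times N$ matrix with independent, equiprobable entries $\pm n^{-1/2}$. Fix $u\ne0$. Given column $i$, the $i$-th entry of $R^TRu-u$ is a sum of independent signs whose squared weights total at most $\|u\|_2^2/n$. Hoeffding's inequality gives

$$\mathbb P\left(\|R^TRu-u\|_\infty\ge\tfrac12\right)\le2N\exp\left(-\frac n{8\|u\|_2^2}\right). \tag{19}$$

Take $u=x$ and $n=M$. By averaging, some fixed $R$ serves as $\Phi=\Psi$.

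For (b) and (c), divide the indices into their residue classes modulo $q$. Call an active atom *isolated* if its class contains no other active atom. Two distinct random indices share a class with probability at most $(\lceil N/q\rceil-1)/(N-1)\le1/q$. Hence

$$\mathbb E\left[\text{number of active atoms that are not isolated}\right]\le K^2/q. \tag{20}$$

(b) Take $q=\lceil K^2/\delta\rceil$, and give each class its own two coordinates. Let $\phi_j$ equal $(\cos\alpha_j,\sin\alpha_j)$ in the coordinates of its class and zero elsewhere, with distinct $\alpha_j\in(0,\pi/2)$. By (20), all active atoms are isolated with probability at least $1-\delta$. Their scores then equal 1, and all other scores lie in $[0,1)$.

(c) Take $q=\lceil K^2/(\delta(m+1))\rceil$, and give each class its own three coordinates. In the coordinates of their respective classes, put

$$\phi_j=(1,\ j,\ j^2)^T,\qquad \chi_i=(1-2i^2,\ 4i,\ -2)^T, \tag{21}$$

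and put zeros elsewhere. Then $\chi_i^T\phi_j=1-2(i-j)^2$ within a class, and $\chi_i^T\phi_j=0$ across classes. Thus $\chi_i^Ty=1$ for every isolated active atom, and $\chi_i^Ty\le0$ for every other atom.

Let $\zeta$ be the vector that sums the first coordinates of all classes, so that $\zeta^Ty=K$. Define

$$\psi_i=\zeta/K+\theta\chi_i,\qquad 0<\theta\le1/(4KN^2). \tag{22}$$

All scores $\psi_i^Ty=1+\theta\chi_i^Ty$ are positive. The isolated active atoms score strictly higher than all other atoms, so none of them is missed. By (20) and Markov's inequality, more than $m$ atoms are missed with probability at most $\delta$.

Finally, scale $\Phi$ down and append one row that makes all its columns unit vectors. Append a zero row to $\Psi$. The numbers $\psi_i^T\phi_i$ are equal and positive, so a common rescaling of $\Psi$ makes them 1. The lists (2) are unchanged. ∎

Let $M^*_\delta(N,K,m)$ be the least $M$ for which some pair misses at most $m$ atoms of a random 0–1 signal with probability at least $1-\delta$.

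**Theorem 3:** Fix $0<\gamma<1$ and $0<\delta\le\delta_0$. There are positive constants $c'_\gamma$ and $C_\delta$ such that, whenever $K\le N^{1-\gamma}$ and $0\le m\le\delta_0K$,

$$c'_\gamma\min\left\{K\ln N,\frac{K^2}{m+1}\right\}\ \le\ M^*_\delta(N,K,m)\ \le\ C_\delta\min\left\{K\ln N,\frac{K^2}{m+1}\right\}. \tag{23}$$

For $m=0$, the upper bound is attained with $\Psi=\Phi$.

**Proof:** Apply Theorem 1 with $L=K$, using $\ln(N/K)\ge\gamma\ln N$. Theorem 2 gives the upper bound and the last statement. ∎

## 5. THE GAIN FROM A SECOND ITERATION

Let $K=\lfloor N^\alpha\rfloor$ with fixed $0<\alpha<1$. By Theorem 1, exact identification in one step with failure probability at most $\delta_0$ needs $\frac12K\ln(N/K)$ measurements for large $N$. A second step lowers this order, provided that the sensing dictionary may change between steps.

**Theorem 4:** Let $0<\delta<1$. There are a dictionary $\Phi$ with at most $C'_\delta K\sqrt{\ln N}$ rows and sensing dictionaries $\Psi_1,\Psi_2$, not necessarily normalized, with the following property. If (1) uses $\Psi_1$ and then $\Psi_2$, a random 0–1 signal satisfies $\operatorname{supp}x^{(2)}=S$ with probability at least $1-\delta$.

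**Proof:** Put

$$q=\lceil K\sqrt{\ln N}\rceil,\qquad \Delta=\frac K{\delta\sqrt{\ln N}},\qquad n=\lceil72\Delta\ln(4N/\delta)\rceil.$$

Stack the $3q$ rows from (21) above the $n$ rows of a random matrix $R$ as in (19). Then $3q+n\le C'_\delta K\sqrt{\ln N}$.

Let $\Psi_1$ be (22) on the first block and zero on the second. Choose $\theta$ so small that every score is within $\sqrt{\Delta/K}$ of 1. Let $\Psi_2$ be zero on the first block and $R$ on the second.

By (20), the first step misses at most $2\Delta$ atoms with probability at least $1-\delta/2$. The vector $x^{(1)}$ has $K$ nonzero entries, each within $\sqrt{\Delta/K}$ of 1. On this event,

$$\|x-x^{(1)}\|_2\le\sqrt{4\Delta}+\sqrt\Delta=3\sqrt\Delta.$$

The vector $u=x-x^{(1)}$ is independent of $R$, and the second step applies $H_K$ to $x+(R^TRu-u)$. By (19), with conditional probability at least $1-\delta/2$, every entry of $R^TRu-u$ has magnitude below $1/2$. Then $H_K$ selects exactly $S$. Averaging gives a fixed $R$ with the same guarantee. ∎

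## 6. CONCLUSIONS

We determined the order of the number of measurements needed by the first step of TLI on random 0–1 signals, over all dictionaries and sensing dictionaries. For $K\le N^{1-\gamma}$, a small fixed failure probability and at most $m\le\delta_0K$ missed atoms, it is $\min\{K\ln N,\ K^2/(m+1)\}$. The logarithm is a cost of one-step thresholding itself, and it persists with noiseless data and unlimited precision.

Several points remain open. The leading constant is not determined, and we do not prove that Theorem 4 is optimal. For growing $m$, we have not decided whether the order $K^2/(m+1)$ can be reached with $\Psi=\Phi$. The hashing constructions use high precision, and we claim no robustness to noise for them.
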